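\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prb}[thm]{Problem}
\newtheorem{asm}[thm]{Assumptions}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\ep}{\varepsilon}
\numberwithin{equation}{section}

\title{Every Hyperbounded Diffusion\\ Has a Log-Sobolev Soft Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many guarantees for sampling multimodal distributions assume that the target is a mixture of a few components, each satisfying a log-Sobolev inequality. The components are hidden, so it is unclear which distributions this assumption covers.

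We give an intrinsic characterization. If a diffusion satisfies a log-Sobolev inequality with constant $A$ and \emph{defect} $D$, then its stationary measure is exactly a mixture of $e^{O(1+D)}$ measures, each satisfying a log-Sobolev inequality with constant $O(A(1+D)^2)$ and no defect. There is no assumption on dimension, smoothness or curvature. The converse is elementary, so hyperbounded diffusions are precisely the finite mixtures of hypercontractive ones. This gives a quantitative, structural form of Miclo's solution of the Simon--H{\o}egh-Krohn conjecture for diffusions.

The factor $D^2$ is optimal up to $\log^2D$, however many components are allowed. It disappears if a small fraction of the mass may be discarded. We also find the sharp number of components: $k$ suffice whenever $D<\log(k+1)$. As a consequence, the soft decomposition analysis of simulated tempering applies without any mixture hypothesis.
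\end{abstract}

\section{Introduction}

Langevin diffusion can take exponentially long to move between the modes of a distribution. To analyze algorithms that overcome this, Ge, Lee and Risteski \cite{GLR18} introduced \emph{soft decomposition}. One writes the target as a mixture of overlapping components on which the diffusion mixes rapidly, and the analysis reduces to a finite chain on the components. Their targets were mixtures by definition. Since then, the existence of such a decomposition has become a standard hypothesis in multimodal sampling \cite{LS24,KLV24,LS25,Qin26}. For the stronger guarantees, the components are assumed to satisfy a log-Sobolev inequality.

How restrictive is this hypothesis? It has one visible consequence: the mixture satisfies a log-Sobolev inequality up to an additive error, called the defect. Informally, the diffusion quickly forgets all but a bounded number of bits about where it started. This property makes no reference to components. Under the name \emph{hyperboundedness} it has been studied since the early days of constructive quantum field theory \cite{SH72,Gro75}.

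We show that the visible consequence implies the hypothesis.

\subsection{Problem statement}

Let $P$ be a probability measure. On a first reading, take $P\propto e^{-V}dx$ on $\R^d$ and $\Gamma(g)=|\nabla g|^2$. We say that $P$ satisfies $\LSI(A,D)$ if, for all $g$,
\begin{equation}\label{e:dlsi}
\Ent_P(g^2)\le A\int\Gamma(g)\,dP+D\int g^2\,dP .
\end{equation}
The inequality is \emph{tight} if $D=0$.

Suppose $P=\sum_i w_iP_i$ and every $P_i$ satisfies $\LSI(A,0)$. Then $P$ satisfies $\LSI(A,\log(1/w_{\min}))$, by \eqref{e:mix} below. Its own tight constant can be arbitrarily large, as two distant Gaussians show. We ask for the converse.

\begin{prb}
Suppose $P$ satisfies $\LSI(A,D)$. Is $P$ a finite mixture of measures satisfying tight log-Sobolev inequalities, with the number of components and their constants bounded in terms of $A$ and $D$ alone?
\end{prb}

\subsection{Our results}

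The answer is yes.

\begin{thm}[Main, informal]
If $P$ satisfies $\LSI(A,D)$, then $P=\sum_iw_iP_i$, where every $w_i\ge e^{-O(1+D)}$ and every $P_i$ satisfies a tight log-Sobolev inequality with constant $O(A(1+D)^2)$.
\end{thm}

Thus ``defect $O(\log m)$'' and ``mixture of log-Sobolev measures with weights at least $1/\mathrm{poly}(m)$'' are the same hypothesis, up to a factor $\log^2m$ in the constant. Three further results show how far this can be improved.

\begin{enumerate}
\item \emph{The number of components.} It is classical that a defect below $\log2$ can be removed. We show that a defect below $\log(k+1)$ can be removed by splitting into $k$ components. The threshold is sharp for every $k$.
\item \emph{The loss in the constant.} A factor $\Omega(D^2/\log^2D)$ is necessary, even if the number of components may be any function of $D$. The example is a diffusion on a metric graph.
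\item \emph{Where the loss comes from.} If a fraction $\delta$ of the mass may be left out, then $e^{O_\delta(1+D)}$ components with constant $160A$ suffice.
\end{enumerate}

These are structural results. They do not give a sampler from oracle access to $V$ alone, and cannot: the exponential query lower bound of \cite{GLR18} already applies to bounded perturbations of a mixture of two Gaussians. Section~\ref{s:apps} gives two consequences for sampling.

\section{Overview of the construction}

\subsection{Soft decompositions}

A soft decomposition of $P$ is a partition of unity $\psi_1,\dots,\psi_N\ge0$. Its weights are $w_i=\int\psi_i\,dP$ and its components are $P_i=\psi_iP/w_i$. For a diffusion the Dirichlet form then splits too, since $\int\Gamma(g)\,dP=\sum_iw_i\int\Gamma(g)\,dP_i$. This is the first hypothesis of the decomposition theorems of \cite{GLR18}.

\subsubsection{Prior work on decompositions}

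Most work goes from the components to the whole, for spectral gaps \cite{MR02,GLR18,Qin26} and for log-Sobolev inequalities \cite{CM10,MS14}. Hyperboundedness of log-Sobolev mixtures is used in \cite{LS24,KLV24}.

In the other direction, Oveis Gharan and Trevisan \cite{OT14} partition a graph with few small eigenvalues into few expanders. This is related to the higher-order Cheeger inequalities \cite{LOT14}, now known in sharp form \cite{Li26}. Lee and Santana-Gijzen \cite{LS25} cite results of this kind as support for the mixture hypothesis. They concern conductance and spectral gaps, and give no dimension-free log-Sobolev constant for the pieces.

Closest in spirit is Austin's theorem \cite{Aus18}. It uses an entropy decrement to decompose a measure on a product space, up to a small error, into pieces with concentration of measure. Eldan \cite{Eld20} obtains decompositions whose pieces have small covariance on average.

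\subsection{Hyperboundedness}

By Gross's theorem, $\LSI(A,D)$ implies that the semigroup at time $O(A)$ maps $L^2$ to $L^4$ with norm $e^{O(D)}$. Conversely, norm $M$ at time $t$ implies $\LSI(O(t),O(\log M))$ \cite[Section 5.2]{BGL14}. The case $M=1$ is hypercontractivity.

\subsubsection{Prior work on hyperboundedness}

Simon and H{\o}egh-Krohn \cite{SH72} conjectured that an ergodic hyperbounded semigroup has a spectral gap. Wang \cite{Wan04} proved a quantitative version for small norms. Miclo \cite{Mic15} proved the conjecture using higher-order Cheeger inequalities. The gap cannot be bounded in terms of $A$ and $D$ once $D\ge\log2$. Our theorem identifies a structure that can be so bounded, and it implies Miclo's theorem for diffusions (Section~\ref{s:apps}).

\subsection{Main construction}\label{s:construction}

Rescale $\Gamma$ so that $A=1$, and write $\cE(f,g)=\int\Gamma(f,g)\,dP$. Fix parameters
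\[
0<\eta\le\tfrac12,\qquad K\ge1+D,\qquad \theta=\eta K .
\]
For a set $\Omega$, define
\begin{equation}\label{e:lambda}
F(f)=\cE(f)-\eta\Ent_P(f^2),\qquad
\lambda(\Omega)=\inf\{F(f):\ \|f\|_{L^2(P)}=1,\ f=0\text{ off }\Omega\},
\end{equation}
with $\inf\emptyset=\infty$. The decomposition is built as follows.

\begin{enumerate}
\item Set $\sigma=0$. While $\Omega=\{\sigma<\frac14\}$ has $\lambda(\Omega)<\theta$, take a \emph{core} $0\le v\le1_\Omega$ from Lemma~\ref{l:core} and add $v^2$ to $\sigma$. Call the cores $v_1,\dots,v_N$.
\item Kill the diffusion with label $i$ at rate $\theta v_i^2$. Let $h_i(x)$ be the probability of receiving label $i$ when starting from $x$.
\item Put $\ep=1/(2+\log N)$ and choose thresholds $\tau_i\in[\frac1{4N},\frac1{2N}]$ by Lemma~\ref{l:threshold}. Set
\[
\omega_i=(h_i-\tau_i)_+^{1+\ep},\qquad W_i=\omega_i+v_i^2,\qquad \psi_i=\frac{W_i}{\sum_jW_j}.
\]
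\end{enumerate}

\section{Overview of the proof techniques}

\textbf{Step 1:} Find one good component. If $v$ minimized $F$ exactly, its Euler--Lagrange equation would give a tight inequality for $v^2P$; such extremals go back to Rothaus \cite{Rot81}. But a minimizer need not exist, and need not be bounded, so it may not fit under $P$. We show that a \emph{subsolution} at a nearly optimal level suffices. It gives an inequality with defect $\frac14<\log2$, which can be tightened. Bounded subsolutions are found by a monotone descent that needs no compactness.

\medskip
\textbf{Step 2:} Pack cores greedily. The defective inequality forces each core to be large, so the packing stops. What is left uncovered is then a region that the diffusion leaves at rate $\theta$.

\medskip
\textbf{Step 3:} Share the uncovered region among the cores. The functions $h_i$ are committor functions, as used in Markov state models \cite{SNL11}. They are not suitable weights as they stand, because the Hardy inequality for the weight $h_i^a$ degenerates at $a=1$. We take $a=1+\ep$, which costs $\ep^{-2}\approx\log^2N$ and keeps the sum of the weights bounded below. This is the source of the factor $D^2$.

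\medskip
\textbf{Step 4:} Cut the tails. A log-Sobolev inequality requires the diffusion to leave a set of probability $q$ at rate $\log(1/q)$. A component must therefore not give tiny positive weight to a slow region. We cut each weight to zero at a generic threshold. The set where it is tiny but positive is then small under $P$, and \eqref{e:dlsi} supplies the required rate.

\subsection{Comparison to spectral partitioning}

The first analysis of simulated tempering Langevin Monte Carlo \cite{GLR17} built its pieces from the low eigenvalues, using \cite{OT14}. A spectral gap constrains a single time scale. A log-Sobolev inequality constrains every scale, since smaller sets must be left faster. Splitting a measure can damage these fast scales even where it improves the slow one, and Appendix~\ref{a:lb} shows that some damage is unavoidable. Our proof uses neither eigenfunctions nor Cheeger's inequality.

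\section{Theorem statements}

\begin{asm}\label{asm}
$(X,P)$ is a probability space and $H\subseteq L^2(P)$ is a dense subspace containing the constants. The map $\Gamma:H\times H\to L^1(P)$ is symmetric and bilinear, with $\Gamma(f):=\Gamma(f,f)\ge0$ and $\Gamma(1)=0$.
\begin{enumerate}
\item $H$ is complete for the norm $(\cE(f)+\|f\|^2)^{1/2}$.
\item If $f_1,\dots,f_n\in H$ and $\Phi\in C^1(\R^n)$ has bounded gradient, then $\Phi(f)\in H$ and $\Gamma(\Phi(f),g)=\sum_j\partial_j\Phi(f)\,\Gamma(f_j,g)$.
\end{enumerate}
\end{asm}

These are the local Dirichlet forms with a carr\'e du champ \cite[Chapter I]{BH91}. They include Langevin diffusion on $\R^d$, on manifolds and on metric graphs, as well as infinite-dimensional diffusions. We use the following standard consequences. The chain rule holds for Lipschitz, piecewise $C^1$ functions of one variable, and $\Gamma(f)=0$ a.e.\ on each level set of $f$. The space $H_b=H\cap L^\infty$ is an algebra. Finally, $\cE$ is lower semicontinuous on $L^2(P)$, with $\cE=\infty$ off $H$.

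Inequalities for components are asserted for all $g\in H$. By truncation it suffices to prove them on $H_b$. Unmarked integrals, norms and entropies are with respect to $P$. The notations $\lesssim$ and $O(\cdot)$ hide absolute constants.

\begin{thm}[Main theorem]\label{t:main}
Under Assumptions~\ref{asm}, suppose $P$ satisfies $\LSI(A,D)$.
\begin{enumerate}
\item[(a)] There is a soft decomposition with all $w_i\ge e^{-O(1+D)}$ whose components satisfy $\LSI(C,0)$ with $C\lesssim A(1+D)^2$.
\item[(b)] For every $\gamma\in(0,1]$ there is a soft decomposition into at most $e^{D+\gamma}$ components, with all $w_i\ge\frac19e^{-D-\gamma}$, whose components satisfy $\LSI(C,0)$ with $C\lesssim A(1+D)^4/\gamma$.
\end{enumerate}
\end{thm}

By (b), $k$ components suffice if $D<\log(k+1)$. This fails at $D=\log(k+1)$. An equal mixture of $k+1$ standard Gaussians satisfies $\LSI(2,\log(k+1))$. In any decomposition of it into $k$ parts, some part has mass bounded below near two different centers, so its constant diverges as the centers separate.

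\begin{thm}[Constant loss on most of the mass]\label{t:most}
Under the same hypotheses, for every $\delta\in(0,1)$ there are at most $\exp(410(1+D)e^{160/\delta})$ measures $P_i$ satisfying $\LSI(160A,0)$, and weights $w_i$, such that $\sum_iw_iP_i\le P$ and $\sum_iw_i\ge1-\delta$.
\end{thm}

\begin{thm}[Lower bound]\label{t:lb}
For every sufficiently large $D$ and every $N$, there is a diffusion on a compact metric graph that satisfies $\LSI(1,D)$ and has the following property. If $P$ is a mixture of $N$ measures satisfying $\LSI(C,0)$, then $C\gtrsim D^2/\log^2D$.
\end{thm}

\section{Cores}\label{s:cores}

In Sections~\ref{s:cores}--\ref{s:proof} we use the normalization and notation of Section~\ref{s:construction}. The facts about entropy that we need are collected in Appendix~\ref{a:ent}. By \eqref{e:dlsi},
\begin{equation}\label{e:coercive}
F(f)\ge\tfrac12\cE(f)-\eta D\|f\|^2 .
\end{equation}

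\subsection{Finding a core}

\begin{lem}\label{l:core}
Suppose $\lambda=\lambda(\Omega)<\theta$. There is $v\in H$ with $0\le v\le1_\Omega$ such that:
\begin{enumerate}
\item[(a)] $P(v>\frac34)\ge e^{-410K}$ and $\cE(v)\le2(\lambda+\eta(1+D))\|v\|^2$.
\item[(b)] $\cE(v,\phi v)\le403\,\theta\int\phi v^2$ for every nonnegative $\phi\in H_b$.
\item[(c)] If $g\in H_b$ has median $0$ under $v^2P$, then
\[
\int g^2v^2\le\frac3\eta\int v^2\Gamma(g),\qquad \Ent_{v^2P}(g^2)\le\frac2\eta\int v^2\Gamma(g).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{e:coercive}, $|\lambda|\le\theta$.

\emph{A bounded near-minimizer.} Choose $u\ge0$, vanishing off $\Omega$, with $\|u\|=1$ and $F(u)\le\lambda+\eta/100$. Then \eqref{e:coercive} gives $\cE(u)\le4\eta K$, and \eqref{e:dlsi} gives $\Ent(u^2)\le3K$.

We split $u$ by IMS localization. Let $B=100K$. Let $\alpha(t)$ be $0$ for $t\le e^B$, be $\pi/2$ for $t\ge e^{2B}$, and be affine in $\log t$ in between. Put $u_1=u\cos\alpha(u)$ and $u_2=u\sin\alpha(u)$. Then
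\[
\Gamma(u_1)+\Gamma(u_2)=(1+u^2\alpha'(u)^2)\Gamma(u)\le\Big(1+\frac{\pi^2}{4B^2}\Big)\Gamma(u).
\]
Entropy is subadditive and $u^2=u_1^2+u_2^2$, so $F(u_1)+F(u_2)\le F(u)+\eta/1000$. Since $t\log t\ge-1$,
\[
\|u_2\|^2\le\int_{u>e^B}u^2\le\frac{\Ent(u^2)+1}{2B}\le0.02 .
\]
Also $F(u_2)\ge\lambda\|u_2\|^2$, by the definition of $\lambda$. Hence
\begin{equation}\label{e:u1}
F(u_1)\le(\lambda+\eta/50)\|u_1\|^2,\qquad\|u_1\|^2\ge0.98,\qquad0\le u_1\le e^{200K}1_\Omega .
\end{equation}

\emph{Descent to a subsolution.} Let $\lambda'=\lambda+\eta/4$ and $G(f)=\lambda'\|f\|^2-F(f)$. Let $S$ be the supremum of $G$ over $\{f\in H:0\le f\le1_\Omega\}$. On this set $G(f)\le\frac\eta4\|f\|^2$. Since $G$ is homogeneous of degree two, \eqref{e:u1} gives $S\ge\frac\eta5e^{-400K}$.

We argue as in the Brezis--Browder ordering principle. Choose $f_0$ in this set with $G(f_0)\ge0.9S$. Given $f_n$, choose $0\le f_{n+1}\le f_n$ with
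\[
G(f_{n+1})\ge\max\Big\{G(f_n),\ \sup_{0\le f\le f_n}G(f)-2^{-n}\Big\}.
\]
Let $v$ be the decreasing limit. Norms and entropies converge by dominated convergence, and $\cE$ is lower semicontinuous. So $v\in H$ and $G(v)\ge\lim G(f_n)$. Consequently
\begin{equation}\label{e:v}
G(v)\ge0.9S,\qquad\|v\|^2\ge0.72\,e^{-400K},\qquad G(f)\le G(v)\ \text{ whenever }0\le f\le v .
\end{equation}
Take $f=(1-t\phi)v$ with $0\le\phi\in H_b$, and differentiate at $t=0^+$. This gives
\begin{equation}\label{e:sub}
\cE(v,\phi v)\le\int\phi v^2\Big(\eta\log\frac{v^2}{\|v\|^2}+\lambda'\Big).
\end{equation}
Since $v\le1$, $\|v\|^2\ge e^{-401K}$ and $|\lambda'|\le2\theta$, part (b) follows.

\emph{Proof of (c).} For any $g\in H_b$ we have the identities
\[
\cE(gv)=\int v^2\Gamma(g)+\cE(v,g^2v),\qquad
\Ent(g^2v^2)=\Ent_{v^2P}(g^2)+\int g^2v^2\log\frac{v^2}{\|v\|^2}.
\]
Insert them in $F(gv)\ge\lambda\|gv\|^2$ and use \eqref{e:sub} with $\phi=g^2$. The logarithmic terms cancel, leaving
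\begin{equation}\label{e:small}
\Ent_{v^2P}(g^2)\le\frac1\eta\int v^2\Gamma(g)+\frac14\int g^2v^2 .
\end{equation}
If $g$ has median $0$, then $\Ent_{v^2P}(g_\pm^2)\ge\log2\int g_\pm^2v^2$ by \eqref{e:supp}. Apply \eqref{e:small} to $g_+$ and $g_-$ and add. As $\log2-\frac14>\frac13$, we get the first inequality of (c). Substituting it in \eqref{e:small} gives the second.

\emph{Proof of (a).} The energy bound follows from $G(v)>0$ and \eqref{e:coercive}. For the other bound let $w=\min(v,\frac34)$. Then $\frac43w\le1_\Omega$, so $G(w)\le\frac9{16}S$ and $G(v)-G(w)\ge S/3$.

On the other hand, $\cE(w)\le\cE(v)$ and $\|w\|^2\ge\frac9{16}\|v\|^2\ge e^{-401K}$. Bound $\Ent(v^2)$ by \eqref{e:inf} with $t=\|w\|^2$. The integrand there has derivative at most $\log(1/t)$ in $v^2\in[0,1]$, so
\[
\Ent(v^2)\le\Ent(w^2)+401K\,P(v>\tfrac34).
\]
Thus $S/3\le G(v)-G(w)\le403\,\theta\,P(v>\frac34)$, which gives $P(v>\frac34)\ge e^{-410K}$.
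\end{proof}

For small $\eta$ the size bound improves to an almost sharp one.

\begin{lem}\label{l:top}
The function $v$ of Lemma~\ref{l:core} satisfies $P(v>\frac12)\ge\exp(-D-O(\eta K^2))$.
\end{lem}

\begin{proof}
Let $y=(v-\frac12)_+$ and $n=\lceil300K\rceil$, so that $P(y>\frac14)\ge4^{-n}$. Then $\int y^{2n}\ge8^{-2n}$. Splitting at $y=\frac18$,
\[
\int y^{2n-1}\le8\int y^{2n}+8^{1-2n}\le16\int y^{2n}.
\]
Lemma~\ref{l:core}(b) with $\phi=y^{2n-1}/\max(v,\frac12)$ gives
\[
\cE(y^n)=\frac{n^2}{2n-1}\,\cE(v,y^{2n-1})\le403\,n\theta\int y^{2n-1}\lesssim\eta K^2\|y^n\|^2 .
\]
Now apply \eqref{e:dlsi} and \eqref{e:supp} to $y^n$, which vanishes off $\{v>\frac12\}$.
\end{proof}

\subsection{Packing the cores}

Run step 1 of the construction. It chooses at least one core, because $\lambda(X)\le F(1)=0$. Each core is at most $1$ and vanishes where $\sigma\ge\frac14$. Hence $\sigma\le\frac54$ throughout, and the sets $\{v_i>\frac12\}$ are disjoint. By Lemmas~\ref{l:core} and~\ref{l:top}, the loop stops with
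\begin{equation}\label{e:N}
N\le\exp\big(\min\{410K,\ D+O(\eta K^2)\}\big).
\end{equation}
At any stage, the function $\chi=(1-4\sigma)_+$ vanishes off $\Omega$. By Cauchy--Schwarz, $\Gamma(\sigma)\le4\sigma\sum_i\Gamma(v_i)$, so
\begin{equation}\label{e:chi}
\Gamma(\chi)\le16\sum_i\Gamma(v_i).
\end{equation}
For the final $\sigma$, define $\mathcal B(f,g)=\cE(f,g)+\theta\int\sigma fg$.

\begin{lem}\label{l:anchor}
For all $f\in H$, we have $\theta\|f\|^2\lesssim\mathcal B(f,f)$.
\end{lem}

\begin{proof}
We may assume that $f$ is bounded. Lemma~\ref{l:core}(b) with $\phi=f^2$ reads
\[
\int f^2\Gamma(v_i)+2\int fv_i\Gamma(f,v_i)\le403\,\theta\int f^2v_i^2 .
\]
By Young's inequality, $\int f^2\Gamma(v_i)\le4\int v_i^2\Gamma(f)+806\,\theta\int f^2v_i^2$. Sum over $i$ and use \eqref{e:chi} to get
\[
\cE(f\chi)\le2\cE(f)+2\int f^2\Gamma(\chi)\lesssim\mathcal B(f,f).
\]
The loop has stopped and entropy is nonnegative, so $\theta\|f\chi\|^2\le F(f\chi)\le\cE(f\chi)$. Finally, $(1-\chi)^2\le4\sigma$ gives $\theta\|f(1-\chi)\|^2\le4\mathcal B(f,f)$.
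\end{proof}

\section{Attaching the rest of the space}

By Lemma~\ref{l:anchor}, $\mathcal B$ is an equivalent inner product on $H$. So there is a unique $h_i\in H$ with
\begin{equation}\label{e:h}
\mathcal B(h_i,f)=\theta\int v_i^2f\qquad\text{for all }f\in H .
\end{equation}
This is the precise definition of step 2. Testing against the negative part of $h_i$ shows that $h_i\ge0$. Since $\mathcal B(1,f)=\theta\int\sigma f$, uniqueness gives $\sum_ih_i=1$.

\begin{lem}\label{l:threshold}
There are $\tau_i\in[\frac1{4N},\frac1{2N}]$ such that $\int_{\omega_i>0}\omega_i^{-1/3}\le4\sqrt N$. For any thresholds in this interval, $\frac18\le\sum_i\omega_i\le1$.
\end{lem}

\begin{proof}
Since $\ep\le\frac12$, we have $\omega_i^{-1/3}\le(h_i-\tau_i)^{-1/2}$ on $\{h_i>\tau_i\}$. For each fixed number $h$, the average of $(h-\tau)^{-1/2}1_{h>\tau}$ over an interval of length $\frac1{4N}$ is at most $4\sqrt N$. Fubini's theorem gives the first claim.

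For the second, $\frac12\le\sum_i(h_i-\tau_i)_+\le1$. Convexity gives $\sum_i\omega_i\ge N^{-\ep}2^{-1-\ep}\ge\frac18$.
\end{proof}

The next lemma is a Hardy inequality, proved by the classical method of testing a positive solution against its own powers (see \cite{Fit00} for Hardy inequalities for Dirichlet forms). It lets us apply \eqref{e:dlsi} to functions on a component.

\begin{lem}\label{l:hardy}
Let $g\in H_b$ and $f=g\sqrt{\omega_i}$. Then $f\in H$, and
\[
\mathcal B(f,f)\lesssim\frac1{\ep^2}\int\omega_i\Gamma(g)+\frac\theta\ep\int g^2v_i^2 .
\]
\end{lem}

\begin{proof}
Drop the index $i$. Let $y=(h-\tau)_+$. For $s>0$ put $z=(y+s)^\ep-s^\ep\in[0,1]$. Testing \eqref{e:h} against $g^2z$ gives
\[
\ep\int g^2(y+s)^{\ep-1}\Gamma(y)+2\int gz\,\Gamma(g,y)+\theta\int\sigma hg^2z=\theta\int v^2g^2z .
\]
Since $z\le(y+s)^\ep$,
\[
|2gz\,\Gamma(g,y)|\le\frac\ep2\,g^2(y+s)^{\ep-1}\Gamma(y)+\frac2\ep\,(y+s)^{1+\ep}\Gamma(g).
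\]
Using also $h\ge y$, we obtain
\begin{equation}\label{e:hardy}
\frac\ep2\int g^2(y+s)^{\ep-1}\Gamma(y)+\theta\int\sigma g^2yz\le\frac2\ep\int(y+s)^{1+\ep}\Gamma(g)+\theta\int g^2v^2 .
\end{equation}
The function $f_s=g\big((y+s)^{(1+\ep)/2}-s^{(1+\ep)/2}\big)$ lies in $H$, and
\[
\Gamma(f_s)\le2(y+s)^{1+\ep}\Gamma(g)+2g^2(y+s)^{\ep-1}\Gamma(y).
\]
As $s\to0$, we have $f_s\to f$ and $g^2yz\to f^2$ uniformly. The claim follows from \eqref{e:hardy} and lower semicontinuity of $\cE$.
\end{proof}

\section{Proof of main theorems}\label{s:proof}

\begin{lem}\label{l:component}
The measure $\nu=W_iP$ satisfies $\Ent_\nu(g^2)\lesssim\frac{K^2}\eta\int\Gamma(g)\,d\nu$ for all $g\in H_b$.
\end{lem}

\begin{proof}
Drop the index $i$, and let $I=\int\Gamma(g)\,d\nu$. By Rothaus' lemma \eqref{e:rothaus}, it suffices to bound $\Ent_\nu(g^2)+2\int g^2d\nu$ when $g$ has median $0$ under $v^2P$. For such $g$, Lemma~\ref{l:core}(c) gives
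\begin{equation}\label{e:b1}
\|gv\|^2+\Ent_{v^2P}(g^2)\lesssim I/\eta .
\end{equation}
Let $f=g\sqrt\omega$. By \eqref{e:N}, $1/\ep\lesssim K$. So Lemma~\ref{l:hardy} and \eqref{e:b1} give $\mathcal B(f,f)\lesssim K^2I$. Lemma~\ref{l:anchor} and \eqref{e:dlsi} then give
\begin{equation}\label{e:b2}
\|f\|^2\lesssim KI/\eta,\qquad\Ent(f^2)\lesssim K^2I/\eta .
\end{equation}
Apply \eqref{e:dual} with $e^U=\omega^{-1/3}1_{\omega>0}$. By Lemma~\ref{l:threshold},
\begin{equation}\label{e:b3}
\int f^2\log\frac1\omega\le3\Ent(f^2)+3\|f\|^2\log(4\sqrt N)\lesssim K^2I/\eta .
\end{equation}
Finally, $\nu=\omega P+v^2P$ has mass at most $2$, so \eqref{e:mix} gives
\[
\Ent_\nu(g^2)\le\Ent(f^2)+\int f^2\log\frac2\omega+\Ent_{v^2P}(g^2)+\|gv\|^2\log\frac2{\|v\|^2}.
\]
Here $\log(2/\|v\|^2)\lesssim K$. By \eqref{e:b1}--\eqref{e:b3}, every term on the right is $O(K^2I/\eta)$. So is $\int g^2d\nu=\|f\|^2+\|gv\|^2$.
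\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $K=1+D$. We have $\frac18\le\sum_jW_j\le\frac94$. By Lemma~\ref{l:component} and the Holley--Stroock lemma, each $P_i$ satisfies $\LSI(O(K^2/\eta),0)$. Moreover
\[
w_i\ge\tfrac49\|v_i\|^2\ge\tfrac19P(v_i>\tfrac12).
\]
For (a), take $\eta=\frac12$ and use Lemma~\ref{l:core}(a). For (b), take $\eta=c\gamma/K^2$ with $c$ a small absolute constant, and use Lemma~\ref{l:top} and \eqref{e:N}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:most}]
Run step 1 with $\eta=\frac12$ and $K=(1+D)e^{160/\delta}$. We claim that at the end $P(\sigma<\frac18)\le\delta$.

Suppose not. Then $P(\sigma<\frac18)>\delta$ at every stage, so $\|\chi\|^2\ge\delta/4$. Let $\Omega_j$ be the set $\Omega$ after $j$ cores, and put
\[
a_j=1+D+\frac{128}\delta\sum_{i\le j}\cE(v_i).
\]
Testing \eqref{e:lambda} with $\chi$ and using \eqref{e:chi} gives $2\lambda(\Omega_j)+1+D\le a_j$. By Lemma~\ref{l:core}(a), $\cE(v_{j+1})\le a_j\|v_{j+1}\|^2$. Hence $a_{j+1}\le a_j\exp(128\|v_{j+1}\|^2/\delta)$. Since $\sum_i\|v_i\|^2\le\frac54$, we get $a_N\le K$. Then $\lambda(\Omega_N)<K/2=\theta$, although the loop has stopped. This proves the claim.

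Now let $w_iP_i=v_i^2P/\max(\sigma,\frac18)$. These measures sum to at most $P$, with equality on $\{\sigma\ge\frac18\}$. By Lemma~\ref{l:core}(c) and \eqref{e:rothaus}, $v_i^2P$ has tight constant at most $8/\eta=16$. The denominator varies by a factor of at most $10$, so Holley--Stroock gives $160$. The count is \eqref{e:N}.
\end{proof}

\section{Consequences for sampling}\label{s:apps}

Let $P_1,\dots,P_N$ and $C$ be as in Theorem~\ref{t:main}(a). A function orthogonal to every $\psi_i$ has mean zero under every $P_i$, so $\|g\|^2\le C\cE(g)$. The spectrum below $1/C$ therefore consists of at most $N$ eigenvalues. If the diffusion is ergodic, it has a spectral gap. This is Miclo's theorem in our setting.

\subsection{Fisher information misses only the weights}

Time-averaged Langevin diffusion quickly reaches small relative Fisher information, even when it does not mix \cite{BCE22}. For a hyperbounded target, we can say what such a guarantee means.

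\begin{cor}
Let $P$ satisfy $\LSI(A,D)$. For every probability measure $Q=g^2P$ with $g\in H$, there is a probability vector $a$ such that
\[
\KL\Big(Q\,\Big\|\,\sum_ia_iP_i\Big)\lesssim A(1+D)^2\,\cE(g).
\]
The measures $P_i$ do not depend on $Q$.
\end{cor}

\begin{proof}
Take $a_i=\int\psi_i\,dQ$. By joint convexity of relative entropy, the left side is at most $\sum_i\Ent_{\psi_iP}(g^2)\le C\cE(g)$.
\end{proof}

\subsection{Simulated tempering without a mixture hypothesis}

Consider simulated tempering Langevin diffusion on densities $p_1,\dots,p_L$, with equal level weights and swap rate $r$. Its Dirichlet form is \cite{GLR18}
\[
\cE_{\rm st}(g)=\frac1L\sum_\ell\int|\nabla g_\ell|^2p_\ell\,dx+\frac r{2L}\sum_{\ell<L}\Delta_\ell,\qquad
\Delta_\ell=\int(g_\ell-g_{\ell+1})^2\min(p_\ell,p_{\ell+1})\,dx .
\]

\begin{cor}
Suppose $p_1$ satisfies $\LSI(A,0)$, every $p_\ell$ satisfies $\LSI(A,D)$, and $p_{\ell+1}\le Bp_\ell$. Then the tempering process has Poincar\'e constant at most $e^{O(1+D)}BL^2(A+1/r)$.
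\end{cor}

\begin{proof}
Decompose each level by Theorem~\ref{t:main}(a), using a single component at level $1$. All weights are at least $w=e^{-O(1+D)}$. Let $m_{\ell,i}$ be the mean of $g_\ell$ under component $i$, and put
\[
V_\ell=\sum_i\int(g_\ell-m_{\ell,i})^2\psi_{\ell,i}\,p_\ell\,dx\le C\int|\nabla g_\ell|^2p_\ell\,dx .
\]
Each component $i$ at level $\ell+1$ has a parent $j$ at level $\ell$ for which $\psi_{\ell+1,i}\psi_{\ell,j}\,p_{\ell+1}$ has mass at least $w^2$. Integrating against this density,
\[
w^2(m_{\ell+1,i}-m_{\ell,j})^2\le3B(V_{\ell+1}+\Delta_\ell+V_\ell).
\]
Follow parents to level $1$ and apply Cauchy--Schwarz. This gives $(m_{\ell,i}-m_{1,1})^2\le6BL^2w^{-2}(C+1/r)\cE_{\rm st}(g)$. Finally, $\Var(g)\le\frac1L\sum_\ell V_\ell+\max_{\ell,i}(m_{\ell,i}-m_{1,1})^2$.
\end{proof}

\section{Conclusion}

A log-Sobolev soft decomposition exists exactly when the diffusion is hyperbounded, and the defect bounds the number of components sharply. Several questions remain open. A factor $\log^2D$ separates our upper and lower bounds. Our lower bound is on a metric graph, and we do not know the optimal loss on $\R^d$ under a Hessian bound. The proof also relies on the chain rule. It would be valuable to have a version for spin systems in which each component mixes under its own Glauber dynamics.

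\appendix

\section{Background on entropy}\label{a:ent}

For a finite measure $\nu$ of mass $|\nu|$, define
\begin{equation}\label{e:inf}
\Ent_\nu(g^2)=\int g^2\log\frac{|\nu|\,g^2}{\int g^2d\nu}\,d\nu=\inf_{t>0}\int\Big(g^2\log\frac{g^2}t-g^2+t\Big)d\nu .
\end{equation}
With this convention, a log-Sobolev inequality is unchanged when $\nu$ is multiplied by a constant. The last integrand is nonnegative. This gives the Holley--Stroock lemma: multiplying $\nu$ by a function with values in $[a,b]$ increases the tight constant by a factor of at most $b/a$.

The following facts are standard \cite[Chapter 5]{BGL14}. Entropy is subadditive in $g^2$, and
\begin{align}
\int g^2U\,dP&\le\Ent_P(g^2)+\|g\|^2\log\int e^U dP,\label{e:dual}\\
\Ent_\nu(g^2)&\ge\log\frac{|\nu|}{\nu(S)}\int g^2d\nu\qquad\text{if }g=0\text{ off }S,\label{e:supp}\\
\Ent_\nu((g+c)^2)&\le\Ent_\nu(g^2)+2\int g^2d\nu\qquad\text{for all }c\in\R.\label{e:rothaus}
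\end{align}
The last is Rothaus' lemma. Also, $\LSI(C,0)$ implies the Poincar\'e inequality with constant $C/2$. By Herbst's argument it implies $P(S)P(S')\le e^{-r^2/(2C)}$ for sets at distance $r$.

Finally, let $\nu=\sum_j\nu_j$. Using $\int g^2d\nu\ge\int g^2d\nu_j$ in the first formula of \eqref{e:inf},
\begin{equation}\label{e:mix}
\Ent_\nu(g^2)\le\sum_j\Big(\Ent_{\nu_j}(g^2)+\log\frac{|\nu|}{|\nu_j|}\int g^2d\nu_j\Big).
\end{equation}

\section{Lower bound on the log-Sobolev constant of the components}\label{a:lb}

We prove Theorem~\ref{t:lb}. The space has $k$ heavy modes joined by very light expanders. On an expander, the exits to any one mode are at distance about $\log k$ from each other. A component must carry its share of the expander to its own exits. To do so it must have substantial mass at intermediate distances from them, and there it is diffusive over a length of about $\log k$.

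\subsection{Construction}

Fix a large integer $R$, and put $k=4^{R+1}$ and $M=R^2$. Take $N+1$ disjoint copies of a $3$-regular expander whose spectral gap is at least an absolute constant. Call them \emph{networks}. Let $n$ be the total number of vertices, and set
\[
s=\sqrt{\log n},\qquad T=s/M,\qquad\mu=e^{-sT}=e^{-s^2/M}.
\]
We let $n\to\infty$ with $R$ and $N$ fixed. The notations $o(\cdot)$ and $O_*(\cdot)$ refer to this limit, and may depend on $R$ and $N$ only.

A ball of radius $2R$ has fewer than $k$ vertices. So we can color the vertices greedily with $k$ colors, in such a way that vertices of the same color are more than $2R$ edges apart. Define a metric graph $X$ and a measure $\nu$ as follows.
\begin{itemize}
\item Each network edge has length $1/s$ and uniformly distributed mass $\mu/n$.
\item Each color $i$ has a terminal $t_i$, with a dangling segment of length $1$ and density $1$.
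\item Each vertex of color $i$ is joined to $t_i$ by a \emph{tail} $[0,T]$, with $t_i$ at $0$ and density $\rho(x)=se^{-sx}/(Mn)$.
\end{itemize}
The \emph{star} $S_i$ consists of $t_i$, its dangling segment and its tails. We have $1\le\nu(S_i)\le2$ and $|\nu|\le k+2$. Let $P=\nu/|\nu|$, and let $\Gamma(f)=(f')^2$ on the continuous functions that are $W^{1,2}$ on each segment. In this appendix, unmarked integrals and energies are with respect to $\nu$.

\begin{lem}
For large $n$, $P$ satisfies $\LSI(O(1),\log k+O(1))$.
\end{lem}

\begin{proof}
A segment of length $\ell$, on which the density varies by a factor of at most $e$, has tight constant $O(\ell^2)$.

\emph{Stars.} Suppose $f(t_i)=0$. On each tail, integration by parts gives $\int f^2\le4s^{-2}\int(f')^2$. On the dangling segment, $\int f^2\le\int(f')^2$. Cut the tails into segments of length between $1/(2s)$ and $1/s$. Each has mass at least $e^{-3s^2}$. Now \eqref{e:mix} and \eqref{e:rothaus} show that $S_i$ has tight constant $O(1)$.

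\emph{Networks.} By expansion, a network has Poincar\'e constant $O(s^{-2})$. Applying \eqref{e:mix} to its edges gives $\LSI(O(s^{-2}),\log(2n))$. Since $\log n=s^2$, \eqref{e:rothaus} gives tight constant $O(1)$.

\emph{The whole space.} Let $Y$ be the union of the networks. Applying \eqref{e:mix} to the stars and networks gives, for large $n$,
\[
\Ent_\nu(f^2)\le O(1)\cE(f)+\log(k+2)\int f^2+\frac{2s^2}M\int_Yf^2 .
\]
We have $\int_Yf^2\lesssim s^{-2}\cE(f)+\frac\mu n\sum_af(a)^2$, where $a$ runs over the network vertices. Since $\int_0^Tdx/\rho\le Mn/(s^2\mu)$, the energy on the tail from $t_i$ to $a$ is at least $\frac{s^2\mu}{Mn}(f(a)-f(t_i))^2$. The dangling segment gives $f(t_i)^2\le2\int f^2+2\cE(f)$, and $s^2\mu\to0$. So the last term is $O(\cE(f)+\int f^2)$.
\end{proof}

\subsection{Every decomposition has a slow component}

Suppose $\nu=\sum_{\alpha\le N}\nu_\alpha$, where each $\nu_\alpha$ has tight constant at most $C$. We show that $C\gtrsim R^2/\log^2R$ for large $n$. Taking $R$ to be a small multiple of $D$ and rescaling then proves Theorem~\ref{t:lb}. We may assume $1\le C\le R^2/\log^2R$.

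\paragraph{Choosing a network.} Distinct networks are at distance at least $2T$. By Herbst's bound, each component gives relative mass more than $e^{-T^2/C}$ to at most one of them. There are $N+1$ networks and $T^2/C\ge s^2/R^6$. So some network $G$ satisfies $\nu_\alpha(G)\le e^{-s^2/R^6}|\nu_\alpha|$ for all $\alpha$.

Discard the components with $\nu_\alpha(G)<\mu/s$. Together they carry an $o(1)$ fraction of $\nu(G)$. The remaining ones satisfy
\begin{equation}\label{e:heavy}
|\nu_\alpha|\ge s^{-1}\mu\,e^{s^2/R^6}.
\end{equation}

\paragraph{Each component has a home star.} Let $u_i$ vanish off $S_i$, and equal $1$ on $S_i$ except on the last $1/s$ of each tail, where it falls linearly to $0$. Each tail contributes at most $3s^2\mu/(Mn)$ to its energy.

The set where all $u_i<1$ has mass $O(\mu)$. By \eqref{e:heavy}, some color $i=i(\alpha)$ has $\nu_\alpha(u_i=1)\ge|\nu_\alpha|/(2k)$. The Poincar\'e inequality for $\nu_\alpha$, applied to $u_i$, gives
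\begin{equation}\label{e:foreign}
\nu_\alpha(X\setminus S_{i(\alpha)})=O_*(s^2\mu).
\end{equation}

\paragraph{Reduction to one dimension.} For $x\in G$, let $d_\alpha(x)\in[0,\infty]$ be the distance within $G$ to the vertices of color $i(\alpha)$, in units of one edge. Define a measure on $[0,\infty]$ by
\[
\pi(I)=\frac1{\nu(G)}\sum_\alpha\nu_\alpha\{x\in G:d_\alpha(x)\in I\}.
\]
Its mass lies between $1-o(1)$ and $1$.

Let $q:[0,\infty]\to[0,1]$ be piecewise linear and constant on $[R,\infty]$. Extend $q(d_\alpha)$ from $G$ to $X$ as follows. On a tail of color $i(\alpha)$, let it fall linearly to $0$ within distance $1/s$ of $G$. On any other tail, let it fall linearly to $0$ at the terminal. Set it to $0$ elsewhere.

By \eqref{e:foreign}, tails of the second kind contribute $T^{-2}O_*(s^2\mu)=O_*(\mu)$ to the $\nu_\alpha$-energy. Tails of the first kind contribute at most $2q(0)^2s^2\nu(G)/M$, in total over all $\alpha$. We apply the log-Sobolev inequality of $\nu_\alpha$ and \eqref{e:supp} in two ways.

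First suppose $q=0$ on $[R,\infty]$. The extension is then a sum of disjointly supported bumps, one for each vertex of color $i(\alpha)$ in $G$. Each support has mass $O_*(1/n)$. By \eqref{e:heavy}, the logarithm in \eqref{e:supp} is at least $s^2/2$. Summing over bumps and over $\alpha$,
\begin{equation}\label{e:local}
\int q^2d\pi\le2C\int(q')^2d\pi+\frac{4C}Mq(0)^2+o(1).
\end{equation}
Next suppose instead that $q(0)=0$. The extension then vanishes on $S_{i(\alpha)}$. By \eqref{e:heavy} and \eqref{e:foreign}, the logarithm is at least $s^2/(2R^6)$. So
\begin{equation}\label{e:global}
\int q^2d\pi\le2CR^6\int(q')^2d\pi+o(1).
\end{equation}

\paragraph{Bounding the constant.} Put $b=\sqrt{8C}$, $I_j=[jb,(j+1)b)$ and $J=\lfloor R/b\rfloor$. For $1\le j\le J-2$, apply \eqref{e:local} to the trapezoid that equals $1$ on $I_j$ and vanishes off $I_{j-1}\cup I_j\cup I_{j+1}$. This gives
\[
\pi(I_j)\le\tfrac14\big(\pi(I_{j-1})+\pi(I_{j+1})\big)+o(1).
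\]
Let $j_*=\lfloor(J-1)/2\rfloor$. Iterating $j_*$ times yields $\pi(I_{j_*})\le2^{-j_*}+o(1)$.

Now let $q$ rise linearly from $0$ to $1$ across $I_{j_*}$. Inequality \eqref{e:global} for $q$ bounds the mass to the right of $I_{j_*}$. Inequality \eqref{e:local} for $1-q$ bounds the mass to its left. Adding the three parts,
\[
1\le\Big(\frac{R^6}4+1+\frac14\Big)\pi(I_{j_*})+\frac{4C}M+o(1)\le R^62^{-j_*}+\frac4{\log^2R}+o(1).
\]
Hence $j_*\lesssim\log R$. Therefore $b\gtrsim R/\log R$, which is $C\gtrsim R^2/\log^2R$. \qed

\end{document}
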